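# Lipschitz Stability in the Mean for Discretized Optimal Control without Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider nonconvex finite-horizon optimal control problems with a compact control set and a free terminal state, together with their Euler discretizations. We assume $C^{1,1}$ data, dynamics of linear growth, and a Hamiltonian that has a unique minimizer in the control, with quadratic growth. We assume no coercivity or other second-order sufficient condition, so globally optimal controls may be nonunique and may jump when the data change. We prove that their worst-case deviation under perturbations of size $r$, measured in the maximum norm and integrated over a ball of initial states, is nevertheless $O(r)$, uniformly in the mesh. In the same sense the discretization error is $O(h)$, and the error of shrinking-horizon model predictive control with exact state measurements is $O(h+r)$. The constants depend only on bounds for the data. Suppose in addition that the data are $C^{2,1}$, the control set is convex and semialgebraic, and the Hamiltonian has a positive definite Hessian in the control. Then mesh-uniform Lipschitz stability and local quadratic convergence of the Newton/SQP method hold on an open set of initial states of full measure. We also prove an almost-everywhere estimate for optimal controls with finitely many simple jumps, and give examples of sharpness.

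**Key Words.** optimal control, discrete approximation, Lipschitz stability, semiconcavity, model predictive control, Newton/SQP method.

**MSC 2020:** 49K40, 49M25, 49M15, 93B45.

## 1 Introduction

We study a family of optimal control problems indexed by the initial state $\xi$ and a vector parameter $p$:

$$\text{Minimize}\quad J(\xi,p,u)=\Phi(x(T))+\int_0^T\varphi(p,x(t),u(t))\,dt \tag{1}$$

subject to

$$\dot x(t)=g(p,x(t),u(t)),\quad u(t)\in U\ \text{ for a.e. }t\in[0,T],\quad x(0)=\xi. \tag{2}$$

The controls are measurable, and $U\subset\mathbb R^m$ is nonempty and compact. The reference initial states fill a closed ball $\Xi\subset\mathbb R^n$ centered at the origin, and $p\in\mathbb B(\bar p)$. Here $\mathbb B_a(y)$ is the closed ball of radius $a$ about $y$; we omit $a=1$ and $y=0$. With $h=T/N$ and $t_i=ih$, the Euler discretization is

$$\text{Minimize}\quad J_N(\xi,p,u)=\Phi(x_N)+\sum_{i=0}^{N-1}h\,\varphi(p,x_i,u_i) \tag{3}$$

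subject to

$$x_{i+1}=x_i+hg(p,x_i,u_i),\quad u_i\in U,\quad x_0=\xi. \tag{4}$$

Sequences are identified with step functions, with $x(T)=x_N$. Problem (1)–(2) is regarded as the case $N=\infty$, $h=0$.

– SMOOTHNESS: *the functions $\varphi$, $g$, $\Phi$ have locally Lipschitz continuous first derivatives, and $|g(p,x,u)|/(1+|x|)$ is bounded on $\mathbb B(\bar p)\times\mathbb R^n\times U$.*

Write $z=(x,q)$ and $H(p,z,u)=\varphi(p,x,u)+q^Tg(p,x,u)$. Every control, optimal or not, has a costate $q$. In continuous and discrete time, respectively, it is defined by

$$\dot q=-\nabla_xH(p,z,u),\ \ q(T)=\nabla\Phi(x(T));\qquad q_{i-1}=q_i+h\nabla_xH(p,z_i,u_i),\ \ q_{N-1}=\nabla\Phi(x_N). \tag{5}$$

The initial costate, $q(0)$ or $q_{-1}$, equals $\nabla_\xi J_N$. By Gronwall's lemma, one ball contains the pairs $z$ for all $N$, all controls, all $p\in\mathbb B(\bar p)$ and all $\xi\in\Xi+\mathbb B$. This remains true if vectors $\rho_i$ with $\sum|\rho_i|\le1$ are added to the right side of the state equation in (4). Let $Z$ be the concentric closed ball whose radius is larger by one.

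– WEIERSTRASS CONDITION: *there is $\alpha>0$ such that for each $(p,z)\in\mathbb B(\bar p)\times Z$ some $\kappa(p,z)\in U$ satisfies*

$$H(p,z,w)-H(p,z,\kappa(p,z))\ge\alpha|w-\kappa(p,z)|^2\quad\text{for all }w\in U. \tag{6}$$

This condition can be checked without solving the problem. It holds whenever $U$ is convex, $g$ is affine in $u$, and $\varphi$ is uniformly strongly convex in $u$. It imposes no convexity in $x$.

Dontchev, Kolmanovsky, Krastanov, Nicotra and Veliov [14], building on [13], proved that discrete solutions near a reference solution are Lipschitz continuous in $p$, uniformly in $N$. They deduced uniform convergence of the Newton/SQP method. They assumed *coercivity* of the second variation and *isolatedness* of the reference control. Their motivation was model predictive control (MPC), whose accuracy was later estimated under coercivity in [15] and under strong subregularity in [2].

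Such hypotheses concern one solution, which is usually unknown, whereas a controller has to work on a whole region of states. For a nonconvex problem they cannot be expected to hold throughout that region. For example, minimize $\frac12\int_0^1u^2dt-\frac12x(1)^2$ subject to $\dot x=u\in[-1,1]$. The optimal control is $\operatorname{sign}\xi$, which is discontinuous in $\xi$, and the coercivity condition of [14] fails for every $\xi$.

We show that coercivity is not needed once the initial state is allowed to vary. Let $\mathcal S_N(\xi,p)$ be the set of *globally* optimal triples $v=(x,u,q)$. For $0<r\le1$ define

$$\begin{aligned}\operatorname{osc}_N(\xi,r)&=\sup\{\|v'-v\|_\infty:\ v\in\mathcal S_N(\xi,\bar p),\ v'\in\mathcal S_N(\xi',p),\ |\xi'-\xi|+|p-\bar p|\le r\},\\ \operatorname{err}_N(\xi)&=\sup\{\|v'-v\|_\infty:\ v\in\mathcal S_\infty(\xi,\bar p),\ v'\in\mathcal S_N(\xi,\bar p)\}\qquad(N<\infty).\end{aligned} \tag{7}$$

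The solutions are not localized, and the worst perturbation is chosen separately for each $\xi$. Integrals of such suprema are understood as upper integrals. The main result is the following.

**Theorem 1.1.** *Suppose that the smoothness and Weierstrass conditions hold. There exist $\bar N$ and $c$, depending only on the dimensions, $T$, $\Xi$, $U$, $\alpha$ and the bounds in the smoothness condition, such that the following holds for $\bar N\le N\le\infty$.*

(i) *For all $r\in(0,1]$,*

$$\int_\Xi\operatorname{osc}_N(\xi,r)\,d\xi\le cr,\qquad\int_\Xi\operatorname{err}_N(\xi)\,d\xi\le ch. \tag{8}$$

(ii) *There are functions $\Lambda_N:\Xi\to(0,\infty]$, with $\operatorname{meas}\{\Lambda_N>s\}\le c/s$ for all $s>0$, such that*

$$\operatorname{osc}_N(\xi,r)\le c\Lambda_N(\xi)\,r,\qquad\operatorname{err}_N(\xi)\le c\Lambda_\infty(\xi)\,h. \tag{9}$$

*If $\Lambda_N(\xi)<\infty$, the optimal control $u^*$ is unique, and every control $u$ satisfies*

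$$J_N(\xi,\bar p,u)-J_N(\xi,\bar p,u^*)\ge\frac{\|u-u^*\|_2^2}{c\Lambda_N(\xi)}. \tag{10}$$

(iii) *For each $\beta\in(0,1)$, we have $\operatorname{osc}_\infty(\xi,r)=O(r^\beta)$ and $\operatorname{err}_N(\xi)=O(h^\beta)$ for all $\xi\in\Xi$ outside a set of zero $(n-1+\beta)$-dimensional Hausdorff measure.*

In particular, the discrete optimal feedback at the initial time converges in $L^1(\Xi)$ with first order, although its discontinuities may be dense.

Without second-order conditions, first-order estimates are known for the optimal *value*; see [8] and, recently, [3]. Interpolating them with semiconcavity gives only the order $h^{1/2}$ for the gradient of the value, which determines the control.

When the minimized Hamiltonian is of class $C^2$, there is a qualitative theory of the exceptional initial states [4, 7]. Cannarsa and Frankowska [5], and Cannarsa, Frankowska and Scarinci [6], showed in that setting that a proximal subgradient of the value function excludes conjugate points. Section 2 gives a quantitative, mesh-uniform form of their idea. It does not need the $C^2$ property, which control saturation generally destroys.

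Stability in the mean has a finite-dimensional precedent in online learning. Suggala and Netrapalli [19] prove it for nonconvex minimization under a random linear perturbation of *all* decision variables, with a constant that grows with their number. Here only the $n$ coordinates of the initial state are averaged, and the constant is independent of $N$. Bounding the oscillation of the subgradients of a convex function by the mass of its Laplacian is a device used by Carlier, Delalande and Mérigot [9]. Lemma 2.2 is a variant of it.

Section 2 establishes a global error bound, from which Theorem 1.1 is derived in Section 3. Section 4 extends (8) to the MPC closed loop. Section 5 obtains counterparts of the stability and SQP theorems of [14] on an open set of full measure, for smoother problems with convex semialgebraic $U$ and $\nabla_{uu}H$ positive definite. Section 6 treats optimal controls with simple jumps, which are excluded both by (6) and by the hypotheses of [14]. Section 7 contains the examples.

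Throughout, $\|\cdot\|_s$ is the $L^s$ norm in time, and $c$ is a positive constant, independent of $N$, that may change from line to line.

## 2 The Jacobi condition revisited

We bound the distance from an arbitrary control to an optimal one in two steps. Semiconcavity of the value function controls the difference of their initial costates. The Weierstrass condition then propagates this information forward in time. The two lemmas of this section use only the smoothness condition.

On bounded sets we have

$$\big|[H(p,z,w)-H(p,z,u)]-[H(p',z',w)-H(p',z',u)]\big|\le c|w-u|\,(|p-p'|+|z-z'|). \tag{11}$$

By a *model* we mean a choice of $N$, $\xi$, $p$ and, for finite $N$, of the vectors $\rho_i$ added to (4), all in the ranges given in Section 1. For $N=\infty$ we put $\rho_i=0$.

**Lemma 2.1.** *Let $F$ be the cost of a model, let $u,w$ be controls, and let $z$ be the state–costate pair of $u$. Then*

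$$\Big|F(w)-F(u)-\int_0^T[H(p,z,w)-H(p,z,u)]\,dt\Big|\le c\|w-u\|_1^2. \tag{12}$$

*Let $F'$ be the cost of another model with the same $N$, and put $\varepsilon=|\xi-\xi'|+|p-p'|+\sum|\rho_i-\rho_i'|$. Then*

$$\big|[F(w)-F(u)]-[F'(w)-F'(u)]\big|\le c\,\varepsilon\|w-u\|_1. \tag{13}$$

*If $F$ is a discrete-time cost and $F'$ a continuous-time cost, (13) holds for step controls with $\varepsilon+h$ in place of $\varepsilon$. The same statements hold for problems on $[\tau,T]$.*

*Proof.* We use an exact increment formula of Rozonoer's type [18]. Let $\Psi(t,x)$ be the cost of using $u$ from the state $x$ at time $t$ onward. Then $\nabla_x\Psi(t,x)$ is the initial costate of that process. Let $x^w$ be the trajectory of $w$. We claim that

$$F(w)-F(u)=\int_0^T[H(p,\hat z,w)-H(p,\hat z,u)]\,dt,\qquad\hat z=(x^w,\hat q). \tag{14}$$

For $N=\infty$, we take $\hat q(t)=\nabla_x\Psi(t,x^w(t))$. For finite $N$, $\hat q_i$ is the mean of $\nabla_x\Psi(t_{i+1},\cdot)$ over the segment joining the successors of $x_i^w$ under $u_i$ and under $w_i$.

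To see this, let $j(s)$ be the cost of using $w$ before time $s$ and $u$ afterwards. For finite $N$, the difference $j(t_{i+1})-j(t_i)$ is exactly the part of the integral in (14) over $[t_i,t_{i+1})$. For $N=\infty$, the difference $j(s')-j(s)$ equals the part over $[s,s']$ up to $O(|s'-s|^2)$, because $\nabla_x\Psi$ is Lipschitz continuous. Summation gives (14).

Gronwall's lemma, applied to the state and costate equations, gives three facts:

- $\|\hat z-z\|_\infty\le c\|w-u\|_1$;
- a change of model with the same $N$ changes $\hat z$ by at most $c\varepsilon$;
- for step controls, passing to continuous time changes $\hat z$ by at most a further $ch$.

Now apply (11). ∎

Assume (6). Adding (6) at two points and using (11) shows that $\kappa$ is Lipschitz continuous. Let $u$ be optimal in a discrete problem, and replace one value $u_i$ by $\kappa(p,z_i)$. By (12) and (6),

$$0\le(-\alpha h+ch^2)\,|u_i-\kappa(p,z_i)|^2.$$

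Hence, for $N\ge\bar N$ with $\bar N$ large, every optimal triple satisfies

$$u=\kappa(p,z). \tag{15}$$

For $N=\infty$ this is the maximum principle, and we always take the continuous representative of $u$.

Optimal controls exist. For finite $N$ this follows from compactness. By (15) and the Arzelà–Ascoli theorem, a subsequence of the discrete solutions converges uniformly. Its limit is optimal, since step controls are dense in $L^1$ and $|J-J_N|\le ch$ on them.

Next, let $V_N(\xi)=\inf_uJ_N(\xi,\bar p,u)$. Choose $L\ge1$ that bounds the Lipschitz constants of all the functions $\nabla_\xi J_N(\cdot,\bar p,u)$ on $\Xi+\mathbb B$. On this ball put

$$f_u(\xi)=L|\xi|^2-J_N(\xi,\bar p,u),\qquad f=\sup_uf_u=L|\cdot|^2-V_N.$$

These functions are Lipschitz continuous uniformly in $N$, and they are convex even after subtraction of $\frac12|\cdot|^2$. Let $\sigma$ be the normalized measure on the unit sphere. For $\xi\in\Xi$ and $0<r\le1$ define

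$$\omega_N(\xi,r)=\frac1r\int[f(\xi+r\theta)-f(\xi)]\,d\sigma(\theta),\qquad\Lambda_N(\xi)=\sup_{0<r\le1}\frac{\omega_N(\xi,r)}r. \tag{16}$$

For $r>1$ put $\omega_N(\xi,r)=\omega_N(\xi,1)$.

**Lemma 2.2.** (a) *The function $\omega_N(\xi,\cdot)$ is nondecreasing, and*

$$\omega_N(\xi,r)\ge\tfrac12\min\{r,1\},\qquad\int_\Xi\omega_N(\xi,r)\,d\xi\le cr. \tag{17}$$

(b) *We have $\operatorname{meas}\{\Lambda_N>s\}\le c/s$. For $\beta\in(0,1)$, $\omega_N(\xi,r)=O(r^\beta)$ outside a set of zero $(n-1+\beta)$-dimensional Hausdorff measure.*

(c) *Let $u^*$ be optimal for $(\xi,\bar p)$, let $u$ be any control, and let $\eta=J_N(\xi,\bar p,u)-V_N(\xi)$. For $0<r\le1$,*

$$|\nabla_\xi J_N(\xi,\bar p,u)-\nabla_\xi J_N(\xi,\bar p,u^*)|\le2\eta/r+2^{n+1}\omega_N(\xi,r). \tag{18}$$

*Proof.* (a) Monotonicity and the lower bound follow from convexity. By symmetry, $2r\omega_N(\xi,r)$ is the mean over $\theta$ of $f(\xi+r\theta)+f(\xi-r\theta)-2f(\xi)$. Restrict $f$ to a line parallel to $\theta$ that meets $\Xi$ in a segment $[a,b]$. The integral of the second difference over this segment equals

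$$\int_0^r\big([f(b+s)-f(b+s-r)]-[f(a+s)-f(a+s-r)]\big)\,ds\le2\operatorname{Lip}(f)\,r^2.$$

Integration over the lines and over $\theta$ gives (17).

(b) The distribution $\mu=\Delta f$ is a nonnegative measure in the interior of $\Xi+\mathbb B$. Its mass is at most $\operatorname{Lip}(f)$ times the area of the boundary. Green's formula gives

$$r\,\omega_N(\xi,r)=c_n\int_0^rt^{1-n}\mu(\mathbb B_t(\xi))\,dt.$$

So $\Lambda_N$ is bounded by a multiple of the maximal function of $\mu$, and the first claim is the Hardy–Littlewood inequality. If $\omega_N(\xi,r)$ is not $O(r^\beta)$, then $\limsup_{t\to0}t^{1-n-\beta}\mu(\mathbb B_t(\xi))=\infty$. For a finite measure, such points form a set of zero $(n-1+\beta)$-dimensional measure [1, Theorem 2.56].

(c) The vector $\nabla f_{u^*}(\xi)$ is a subgradient of $f$ at $\xi$. Hence

$$B(y)=f(\xi+y)-f(\xi)-\nabla f_{u^*}(\xi)^Ty$$

is convex and nonnegative. Its mean over the sphere $|y|=t$ is $t\omega_N(\xi,t)$. For $|y|=r/2$, the value $B(y)$ is at most the mean of $B$ over $\mathbb B_{r/2}(y)\subset\mathbb B_r$. Therefore $B(y)\le2^nr\omega_N(\xi,r)$.

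On the other hand, $f\ge f_u$ and $f_u(\xi)=f(\xi)-\eta$. By convexity of $f_u$,

$$B(y)\ge(\nabla f_u(\xi)-\nabla f_{u^*}(\xi))^Ty-\eta.$$

Maximizing over $|y|=r/2$ gives (18). ∎

We now propagate (18) forward in time, assuming (6). Keep the notation of (c), omit $\bar p$, and let $z,z^*$ be the pairs of $u,u^*$. Put $\delta(t)=z(t)-z^*(t)$. For finite $N$, use instead $\delta(t_i)=(x_i-x_i^*,\,q_{i-1}-q_{i-1}^*)$. Thus $|\delta(0)|$ is the left side of (18).

Let $I=[a,b]$ be an interval of length at most $\ell$, consisting of whole cells if $N<\infty$. Put $D_I=\int_I|u-u^*|\,dt$. We read both the state and the costate equations forward, which in discrete time is possible for small $h$. Gronwall's lemma gives

$$|\delta(b)|+\sup_{[a,b)}|z-z^*|\le c\,(|\delta(a)|+D_I). \tag{19}$$

Let $w$ equal $u^*$ on $I$ and $u$ elsewhere. Global optimality of $u^*$ gives $J_N(w)-J_N(u)\ge-\eta$. By (12), (11), (19), (15) and (6),

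$$\alpha\int_I|u-u^*|^2dt\le\eta+cD_I(|\delta(a)|+D_I),$$

where $c$ does not depend on $\ell$. Since $D_I^2\le\ell\int_I|u-u^*|^2dt$, we can fix $\ell$ so small that

$$D_I^2+\int_I|u-u^*|^2dt\le c\,(\eta+|\delta(a)|^2). \tag{20}$$

Increase $\bar N$ so that $h\le\ell/2$. Then $[0,T]$ splits into at most $2T/\ell+1$ such intervals. Applying (19) and (20) to them in succession, we obtain

$$\|u-u^*\|_2^2\le c\,(\eta+|\delta(0)|^2). \tag{21}$$

This leads to the error bound on which the paper rests.

**Theorem 2.3.** *Assume the smoothness and Weierstrass conditions. Let $\bar N\le N\le\infty$ and $\xi\in\Xi$, and let $u^*,u,\eta$ be as in Lemma 2.2(c). Then*

$$\|u-u^*\|_2\le c\,\big(\eta/r+\omega_N(\xi,r)\big)\quad\text{for all }r\in(0,1]. \tag{22}$$

*Consequently, for every $\varepsilon>0$,*

$$\eta\le\varepsilon(\|u-u^*\|_1+\varepsilon)\quad\Longrightarrow\quad\|u-u^*\|_1\le c\,\omega_N(\xi,c\varepsilon). \tag{23}$$

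*Proof.* Combine (21), (18), (17) and $\sqrt\eta\le\eta/r+r$ to get (22). Let $c_0$ be the constant in (22) when the left side is replaced by $\|u-u^*\|_1$. If $2c_0\varepsilon\le1$, take $r=2c_0\varepsilon$ and absorb $\frac12\|u-u^*\|_1$ into the left side. Otherwise (23) follows from (17) and the boundedness of $U$. ∎

For the same reason, an estimate of a bounded quantity by $c\,\omega_N(\xi,c\varepsilon)$ needs to be proved only for small $\varepsilon$.

## 3 Proof of Theorem 1.1

Let $v^*\in\mathcal S_N(\xi,\bar p)$ and $v\in\mathcal S_N(\xi',p)$, where $|\xi'-\xi|+|p-\bar p|\le r$. Since $J_N(\xi',p,u)\le J_N(\xi',p,u^*)$, estimate (13) gives $\eta\le cr\|u-u^*\|_1$. By (23),

$$\|u-u^*\|_1\le c\,\omega_N(\xi,cr).$$

Gronwall's lemma gives $\|z-z^*\|_\infty\le c(r+\|u-u^*\|_1)$. By (15) and the Lipschitz continuity of $\kappa$, the same bound holds for $\|u-u^*\|_\infty$. Hence

$$\operatorname{osc}_N(\xi,r)\le c\,\omega_N(\xi,cr). \tag{24}$$

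Now let $v^*\in\mathcal S_\infty(\xi,\bar p)$ and write $J(u)=J(\xi,\bar p,u)$. Let $\bar u$ be the step control with values $u^*(t_i)$. By (15), $u^*$ has uniformly bounded variation, so $\|\bar u-u^*\|_1\le ch$. Introduce the excess function

$$E(t,w)=H(\bar p,z^*(t),w)-H(\bar p,z^*(t),u^*(t))\ge0.$$

For $t\in[t_i,t_{i+1})$, inequality (11) yields

$$E(t,\bar u(t))\le E(t,u^*(t_i))+E(t_i,u^*(t))\le ch\,|\bar u(t)-u^*(t)|.$$

By (12), $J(\bar u)-J(u^*)\le ch^2$. It follows from (23) that, for any control $u$ and any $\varepsilon\ge h$,

$$J(u)-J(\bar u)\le\varepsilon\|u-\bar u\|_1\quad\Longrightarrow\quad\|u-u^*\|_1\le c\,\omega_\infty(\xi,c\varepsilon). \tag{25}$$

A discrete optimal control satisfies $J_N(u)\le J_N(\bar u)$. By (13), it satisfies the premise of (25) with $\varepsilon=ch$. Passing to the maximum norm as before, we get

$$\operatorname{err}_N(\xi)\le c\,\omega_\infty(\xi,ch). \tag{26}$$

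Now (8), (9) and (iii) follow from (24), (26) and Lemma 2.2.

To obtain (10) when $0<\eta\le\Lambda_N(\xi)$, take $r=(\eta/\Lambda_N(\xi))^{1/2}$ in (22). If $\eta=0$, let $r\to0$. If $\eta>\Lambda_N(\xi)$, then $\eta\Lambda_N(\xi)\ge1/4$, and (10) holds because $U$ is bounded. ∎

## 4 An application to model predictive control

Suppose that the actual system is

$$\dot y=g(\bar p,y,u)+d(t),\qquad y(0)=\xi,\qquad\|d\|_1\le r\le1.$$

The disturbance $d$ is unknown to the controller and may include model error. At each time $t_k$ the controller measures $y(t_k)$ exactly. It finds a global solution of the Euler problem on $[t_k,T]$ with this initial state and parameter $\bar p$, and applies the first control value on $[t_k,t_{k+1})$.

Let $\operatorname{mpc}_N(\xi,r)$ be the supremum of $\|y-x^*\|_\infty+\|u-u^*\|_\infty$ over all disturbances, all choices of minimizers, and all $v^*\in\mathcal S_\infty(\xi,\bar p)$.

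The feedback may be discontinuous, so Gronwall's lemma does not apply to the closed loop. Nor can (8) be applied stage by stage, since the distribution of $y(t_k)$ need not have a bounded density. We compare the costs of successive plans instead.

**Theorem 4.1.** *Under the assumptions of Theorem 1.1, for $\bar N\le N<\infty$,*

$$\operatorname{mpc}_N(\xi,r)\le c\,\omega_\infty(\xi,c(h+r)).$$

*In particular, $\operatorname{mpc}_N(\xi,r)\le c\Lambda_\infty(\xi)(h+r)$ and*

$$\int_\Xi\operatorname{mpc}_N(\xi,r)\,d\xi\le c\,(h+r).$$

*Proof.* Let $u_k$ be the applied values, and put

$$\rho_k=y(t_{k+1})-y(t_k)-hg(\bar p,y(t_k),u_k).$$

Then $\varepsilon:=h+\sum|\rho_k|\le c(h+r)$, and we may assume $\varepsilon\le1$. Let $F_k$ be the cost of the discrete model that contains $\rho_0,\dots,\rho_{k-1}$ and none of the later vectors. Let $u^k$ consist of $u_0,\dots,u_{k-1}$ followed by the plan computed at $t_k$.

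In the model $F_k$, the controls $u^k$ and $u^{k-1}$ agree before $t_k$ and both reach $y(t_k)$. From there $u^k$ continues optimally. Thus $F_k(u^k)\le F_k(u^{k-1})$.

With $\bar u$ as in Section 3, put

$$D=\max_k\|u^k-\bar u\|_1,\qquad\gamma_k=F_k(u^k)-F_k(\bar u).$$

Then $\gamma_0\le0$, and (13) gives

$$\gamma_k\le F_k(u^{k-1})-F_k(\bar u)\le\gamma_{k-1}+c|\rho_{k-1}|D.$$

Hence $\gamma_k\le c\varepsilon D$. One more use of (13) yields $J(u^k)-J(\bar u)\le c\varepsilon D$ for every $k$. Applying (25) to an index at which $D$ is attained, we find $D\le c\,\omega_\infty(\xi,c\varepsilon)$.

The pair $z^k$ of $u^k$ in the model $F_k$ is uniformly within $c(D+\varepsilon)$ of $z^*$. Its state at step $k$ is $y(t_k)$, and $u_k=\kappa(\bar p,z^k_k)$ by (15) on $[t_k,T]$. This proves the estimate at the grid points. Within a cell, $y$, $x^*$ and $u^*$ vary by at most $c(h+r)$. ∎

## 5 An application to the Newton/SQP method

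For Newton's method we want stability at all points of a neighborhood, which is more than (9) provides. Consider the optimality system on $[t_k,T]$, with $x_k=\xi$ and with perturbations:

$$\begin{cases}(x_{i+1}-x_i)/h=g(p,x_i,u_i)+\pi_i^x,&k\le i<N,\\(q_{i-1}-q_i)/h=\nabla_xH(p,z_i,u_i)+\pi_i^q,&k<i<N,\\q_{N-1}=\nabla\Phi(x_N)+\pi_N^q,\\0\in\nabla_uH(p,z_i,u_i)+\pi_i^u+N_U(u_i),&k\le i<N.\end{cases} \tag{27}$$

Here $U$ is convex and $N_U$ is its normal cone. Write the system without perturbations as $0\in G(v)+N_C(v)$, where $C=\{v:u_i\in U\text{ for all }i\}$. A Newton/SQP step from $v$ is a solution $v^+$ of

$$0\in G(v)+\nabla G(v)(v^+-v)+N_C(v^+). \tag{28}$$

**Theorem 5.1.** *In addition to the smoothness condition, suppose that $\varphi,g,\Phi$ have locally Lipschitz continuous second derivatives, that $U$ is convex and semialgebraic, and that $\nabla_{uu}H$ is positive definite on $\mathbb B(\bar p)\times Z\times U$.*

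*Then there is an open set $\Xi_0\subset\Xi$ of full measure with the following property. For every optimal trajectory $x^*$ for $\bar p$ that starts in $\Xi_0$, there exist $N_1$ and positive $b,\lambda,\delta,\Theta$, with $\Theta\delta\le1/4$, such that for all finite $N\ge N_1$, all $0\le k<N$, and all $(\xi,p)\in\mathbb B_b(x^*(t_k))\times\mathbb B_b(\bar p)$:*

(a) *the Euler problem on $[t_k,T]$ has exactly one globally optimal triple $\hat v$, and $(\xi,p)\mapsto\hat v$ is Lipschitz continuous in the maximum norm with constant $\lambda$;*

(b) *for every $v\in\mathbb B_\delta(\hat v)$, (28) has exactly one solution $v^+\in\mathbb B_\delta(\hat v)$, and $\|v^+-\hat v\|_\infty\le\Theta\|v-\hat v\|_\infty^2$.*

Polytopes and balls are semialgebraic. Nothing is assumed about strict complementarity or the number of junction times. The same constants serve every stage of MPC.

*Proof.* The assumptions imply (6). The last relation in (27) determines $u_i$ as a Lipschitz continuous function of $(p,z_i,\pi_i^u)$. With $\Pi$ the projection onto $U$, it reads

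$$u_i=\Pi(\psi_i),\qquad\psi_i=u_i-\nabla_uH(p,z_i,u_i)-\pi_i^u.$$

Clarke's Jacobian $\partial\Pi$ is upper semicontinuous with compact convex values [10, Proposition 2.6.2]. Its elements are symmetric matrices with $0\le P\le I$, because $\Pi$ is the nonexpansive gradient of a convex function.

For such $P$ and positive definite $R$, the matrix $I-P+PR$ is invertible. Indeed, if it annihilates $w$, then $w=Pe$ with $e=w-Rw$. Hence $-w^TRw=e^T(P-P^2)e\ge0$, and $w=0$.

*Step 1: almost everywhere, all linearizations agree.* Let $\Omega(x,q)=(q,-x)$, so that the state and costate equations read $\dot z=\Omega\nabla_zH$. Solve them backward with $p=\bar p$, $u=\kappa(\bar p,z)$ and $z(T)=(\zeta,\nabla\Phi(\zeta))$. Let $O$ be the open set of $\zeta$ for which the solution stays in the interior of $Z$ on $[0,T]$. The resulting functions $z$, $u$ and $\psi=u-\nabla_uH$ are locally Lipschitz continuous in $(t,\zeta)$. Every optimal process for $\bar p$ starting in $\Xi+\mathbb B$ belongs to this family.

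We use the chain rule of [11, Theorem 5.8]. It states that if $\phi$ is locally Lipschitz and semialgebraic and $\gamma$ is an absolutely continuous curve, then almost everywhere $(\phi\circ\gamma)'=e^T\gamma'$ for *every* Clarke subgradient $e\in\partial\phi(\gamma)$.

Apply it to the components of $\Pi$, along the curves traced by $\psi(t,\zeta)$ when one coordinate of $\zeta$ varies. The theorems of Rademacher and Fubini then show the following for almost every $\zeta\in O$. For almost every $t$, the functions $z,u,\psi$ are differentiable in $\zeta$, and

$$u_\zeta=P\psi_\zeta\quad\text{for all }P\in\partial\Pi(\psi(t,\zeta)).$$

Fix such a $\zeta$. Evaluate the second derivatives of $H$ along its process, and put

$$A(t,P)=\Omega\big[H_{zz}-H_{zu}(I-P+PH_{uu})^{-1}PH_{uz}\big].$$

We have $\psi_\zeta=(I-H_{uu})u_\zeta-H_{uz}z_\zeta$. By dominated convergence in the integral equation for $z$, the derivative $W(t)=z_\zeta(t,\zeta)$ exists for every $t$, and

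$$\dot W(t)=A(t,P)W(t)\quad\text{for a.e. }t\text{ and all }P\in\partial\Pi(\psi(t,\zeta)). \tag{29}$$

Let $X(t)=x_\zeta(t,\zeta)$. Call $\zeta$ *regular* if these properties hold and $\det X(0)\ne0$. By the area formula, the locally Lipschitz map $\zeta\mapsto x(0,\zeta)$ sends the nonregular points to a null set.

Fix $\bar\xi$ in the interior of $\Xi$, outside this null set, with $\Lambda_\infty(\bar\xi)<\infty$. Almost every point of $\Xi$ qualifies. The optimal triple $v^*$ is unique, and $\bar\zeta=x^*(T)$ is regular. From now on $A,W,X$ refer to $\bar\zeta$, and constants may depend on $\bar\xi$.

*Step 2: the problems on $[\tau,T]$.* Let $v$ be globally optimal on $[\tau,T]$ for the data $(\xi,p)$, in continuous or discrete time. Suppose that $\varepsilon=|\xi-x^*(\tau)|+|p-\bar p|+h$ is small. Extend its control to $[0,\tau)$ by $\bar u$, where $\bar u=u^*$ if $N=\infty$.

By (13) on $[\tau,T]$, the extended control satisfies the premise of (25) with $c\varepsilon$ in place of $\varepsilon$. Gronwall's lemma and (15) then give

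$$\|v-v^*\|_\infty\le c\,\big(|\xi-x^*(\tau)|+|p-\bar p|+h\big)\quad\text{on }[\tau,T]. \tag{30}$$

Given $\theta\in\mathbb R^n$, let $\zeta_s$ be the endpoint of an optimal trajectory from $\bar\xi+sX(0)\theta$. By (30), $\zeta_s-\bar\zeta=O(s)$. Since $X(0)$ is invertible, it follows that $\zeta_s=\bar\zeta+s\theta+o(s)$.

The same trajectory is optimal on $[\tau,T]$, so (30) also gives $|\zeta_s-\bar\zeta|\le c|x(\tau,\zeta_s)-x^*(\tau)|$. Dividing by $s$ and letting $s\downarrow0$, we obtain $|\theta|\le c|X(\tau)\theta|$. Thus $X(\tau)^{-1}$ exists and is bounded on $[0,T]$.

*Step 3: discrete shooting.* Let $\pi=(p-\bar p,\pi^x,\pi^q,\pi^u)$, with the maximum norm. In (27), prescribe $x_N=\zeta$ instead of $x_k$. For small $h$, $\|\pi\|$ and $|\zeta-\bar\zeta|$, the system has a unique solution near $v^*$. It is found backward, each $x_i$ being given by the contraction principle. By Gronwall's lemma, it is uniformly Lipschitz continuous in $(\zeta,\pi)$ and lies within $c(h+\|\pi\|+|\zeta-\bar\zeta|)$ of $v^*$.

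Denote its component $x_k$ by $S_k(\zeta,\pi)$. We claim that

$$|S_k(\zeta,\pi)-S_k(\zeta',\pi)-X(t_k)(\zeta-\zeta')|\le o(1)\,|\zeta-\zeta'|, \tag{31}$$

uniformly in $k$, as $h\to0$, $\pi\to0$ and $\zeta,\zeta'\to\bar\zeta$.

Let $\Delta$ denote the difference between the two solutions divided by $|\zeta-\zeta'|$, and let $\theta=\Delta x_N$. These quotients are bounded. The mean value theorem [10, Proposition 2.6.5] gives

$$\Delta u_i=P_i\Delta\psi_i,\qquad P_i\in\operatorname{co}\partial\Pi([\psi_i,\psi_i']).$$

Define $q_{k-1}$ by (5), and let $Y$ be the piecewise linear interpolant of $(\Delta x_i,\Delta q_{i-1})$. Continuity of the second derivatives yields, uniformly,

$$\dot Y=A(t,P_i)Y+o(1)\ \text{ on }(t_i,t_{i+1}),\qquad Y(T)=W(T)\theta+o(1).$$

Put

$$m_\epsilon(t)=\max\{|A(t,P)W(t)-\dot W(t)|:\ P\in\operatorname{co}\partial\Pi(\mathbb B_\epsilon(\psi(t,\bar\zeta)))\}.$$

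These functions are uniformly bounded. By (29), and because $\partial\Pi$ is upper semicontinuous and convex-valued, they tend to zero almost everywhere as $\epsilon\downarrow0$. For each fixed $\epsilon$, all the $P_i$ eventually belong to the sets in this definition. Gronwall's lemma therefore gives

$$\|Y-W\theta\|_\infty\le c\|m_\epsilon\|_1+o(1),$$

which proves (31).

By (31) and Step 2, the map

$$\zeta\mapsto\zeta-X(t_k)^{-1}(S_k(\zeta,\pi)-\xi)$$

has Lipschitz constant at most $1/2$ on a small ball $\mathbb B_a(\bar\zeta)$. It maps this ball into itself if $N\ge N_1$, $\|\pi\|\le b$ and $|\xi-x^*(t_k)|\le b$, for suitable $N_1$ and $b$.

Adjusting $N_1$ and $b$, we conclude that (27) has exactly one solution within distance $a$ of $v^*$. This solution lies within $a/2$ of $v^*$ and is Lipschitz continuous in $(\xi,\pi)$, with a constant $\lambda$ independent of $N$ and $k$. Every global solution satisfies (27) with $\pi^x,\pi^q,\pi^u$ equal to zero, and by (30) it also lies within $a$ of $v^*$. This proves (a).

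*Step 4: the Newton step.* We follow the usual argument based on Robinson's strong regularity [17]. In the maximum norm, $\nabla G$ has a Lipschitz constant $K$ near $v^*$ that is independent of $N$, because the difference quotients in (27) are linear. Let $\Sigma$ be the $\lambda$-Lipschitz localization of $(G+N_C)^{-1}$ constructed in Step 3. Choose $\delta\le a/2$ with $2K\delta^2\le b$ and $4\lambda K\delta\le1$.

For $v\in\mathbb B_\delta(\hat v)$, the solutions of (28) in this ball are the fixed points of

$$w\mapsto\Sigma\big(G(w)-G(v)-\nabla G(v)(w-v)\big).$$

This map has Lipschitz constant at most $2\lambda K\delta\le1/2$ on the ball. It moves $\hat v$ by at most $\frac12\lambda K\|v-\hat v\|_\infty^2\le\delta/8$. The contraction principle gives (b) with $\Theta=\lambda K$.

Finally, by (30), all optimal trajectories from a small open ball about $\bar\xi$ stay within $b/2$ of $x^*$. So (a) and (b) hold for them with $b/2$ in place of $b$. Take $\Xi_0$ to be the union of these balls. ∎

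As a consequence, one Newton step per stage is enough, as in the real-time iteration of [12].

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, the following holds for almost every $\xi\in\Xi$. In the algorithm of Section 4, replace each minimization by one Newton step as in Theorem 5.1(b). Start within $\delta$ of the global solution at stage $0$, and afterwards from the previous iterate restricted to the remaining interval. Then, for small $h$ and $r$,*

$$\|y-x^*\|_\infty+\|u-u^*\|_1\le c(\xi)(h+r).$$

*Proof.* Take $\xi$ as in Step 1. Let $\hat v^k$ be the exact solution at stage $k$, and let $a_k$ be its distance from the starting point. The Newton step reduces this distance to at most $a_k/4$. With $\rho_k$ as in Section 4, $y(t_{k+1})$ differs from the state predicted by $\hat v^k$ by at most $|\rho_k|+cha_k$.

By the optimality principle and (a), on $[t_{k+1},T]$ and for small $h$,

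$$\|\hat v^{k+1}-\hat v^k\|_\infty\le\lambda(|\rho_k|+cha_k),\qquad a_{k+1}\le\tfrac12a_k+\lambda|\rho_k|.$$

Induction, starting from (30), gives $a_k\le\delta$, $\sum_{j\le k}a_j\le c$ and $\|\hat v^k-v^*\|_\infty\le c(h+r)$. In particular, all stages remain in the region where Theorem 5.1 applies. The estimate follows, since the inexact steps contribute at most $h\sum a_k$ to $\|u-u^*\|_1$. ∎

## 6 Discontinuous optimal controls

We now drop (6). Let $u^*$ be globally optimal in (1)–(2) for $(\xi,\bar p)$, and let $E$ be its excess function from Section 3. We use a condition of the kind familiar from the theory of broken extremals [16].

– SIMPLE CORNERS: *$u^*$ is right-continuous and is Lipschitz continuous between finitely many points $\tau_j\in(0,T)$. There is $\alpha>0$ such that, for all $t\in[0,T]$ and $w\in U$,*

$$E(t,w)\ge\alpha\min\Big\{|w-u^*(t)|^2,\ \min_j\big(|t-\tau_j|+\operatorname{dist}(w,\{u^*(\tau_j-),u^*(\tau_j+)\})^2\big)\Big\}. \tag{32}$$

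This describes two nondegenerate minima of the Hamiltonian whose values cross at nonzero speed. For $U=\{-1,1\}$ it says that the switching function has only simple interior zeros. It involves no second variation.

**Theorem 6.1.** *Assume only the smoothness condition. Let $\Lambda_\infty(\xi)<\infty$, which is true for almost every $\xi\in\Xi$. Suppose that there is a globally optimal control $u^*$ with simple corners for $(\xi,\bar p)$. Then there is $C=C(\xi)$ such that every control satisfies*

$$\|u-u^*\|_1^2\le C\,(J(u)-J(u^*)).$$

*Moreover, $\|u-u^*\|_1\le C(h+r)$ for every globally optimal Euler control with data within $r\le1$ of $(\xi,\bar p)$, and for every MPC control of Section 4.*

*Proof.* It suffices to prove the bound for $D_I^2$ in (20). That bound gives (21)–(23) and (10) for $N=\infty$, with the $L^1$ norm in place of the $L^2$ norm. The derivation of (25) then needs only $E\ge0$ and the bounded variation of $u^*$. The $L^1$ estimates in Sections 3 and 4 use only (25) and (13).

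The new difficulty is that $D_I^2$ is no longer small compared with $\mathcal E=\int_IE(t,u(t))\,dt$. We overcome it using the antisymmetry of $\Omega$. Constants may now depend on $u^*$. Until $\ell$ and $\theta$ are fixed, they do not depend on these two numbers.

Let $M\subset I$ be the set where the minimum in (32), with $w=u(t)$, is attained by the second expression. Outside $M$ we have $|u-u^*|\le c\sqrt E$. Also,

$$(\operatorname{meas}M)^2\le c\int_M\min_j|t-\tau_j|\,dt\le c\,\mathcal E.$$

Hence

$$D_I^2\le c\,\mathcal E. \tag{33}$$

Let $\theta\in(0,1)$. Replace $u$ by $u^*$ on subsets of $I$ whose indicator functions converge weakly* to the constant $\theta$ on $I$. In the limit, (12) and global optimality give

$$\int_I[H(z,u)-H(z,u^*)]\,dt\le\eta/\theta+c\,\theta D_I^2.$$

Put $k(t)=\nabla_zH(z^*,u)-\nabla_zH(z^*,u^*)$, so that $|k|\le c|u-u^*|$. With $\delta=z-z^*$, the integrand above equals $E+k^T\delta+O(|\delta|^2)$, and $\dot\delta=\Omega k+O(|\delta|)$. Using (19), we obtain

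$$\mathcal E\le\frac\eta\theta+c(\theta+\ell)D_I^2+c|\delta(a)|\big(D_I+|\delta(a)|\big)+\Big|\int_a^b\!\!\int_a^tk(t)^T\Omega k(s)\,ds\,dt\Big|. \tag{34}$$

Let $\tau$ be a corner nearest to $I$, and let $k_\tau$ be the jump of $\nabla_zH(z^*,u^*)$ at $\tau$. If there are no corners, put $k_\tau=0$. We claim that, for small $\ell$, $k(t)$ lies within $c\sqrt{E(t,u(t))}$ of the line $\mathbb Rk_\tau$ for all $t\in I$. There are three cases.

- Outside $M$, we have $|k|\le c\sqrt E$.
- If the minimum in (32) is attained at a corner other than $\tau$, then $E$ is bounded away from zero, while $k$ is bounded.
- If it is attained at $\tau$, then $|t-\tau|\le cE$, and each of $u(t),u^*(t)$ is within $c\sqrt E$ of one of the values $u^*(\tau\pm)$. So $k(t)$ is within $c\sqrt E$ of $0$ or $\pm k_\tau$.

Since $k_\tau^T\Omega k_\tau=0$, the last term in (34) is at most

$$cD_I\int_I\sqrt E\,dt\le c\sqrt\ell\,\mathcal E.$$

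Now fix $\theta$ and $\ell$ small. Then (33) and (34) yield $D_I^2\le c\,\mathcal E\le c(\eta+|\delta(a)|^2)$, as required. ∎

## 7 Examples

Let $U\subset\mathbb R^n$ be compact and convex with more than one point. Take $T=1$, $g=u$, $\varphi=\frac12|u|^2$ and $\Phi=-\frac12|x|^2$. The smoothness and Weierstrass conditions hold. With $\tilde u=\int_0^1u\,dt$,

$$J_N=\tfrac12\|u-\tilde u\|_2^2-\xi^T\tilde u-\tfrac12|\xi|^2\quad\text{for every }N.$$

So the optimal controls are the constants that maximize $\xi^Tu$ over $U$. The second variation vanishes on constants, and the coercivity condition of [14] fails at every $\xi$.

**The $L^1$ mean and the tail $1/s$ are optimal.** Take $U=[-1,1]$. Then $\operatorname{osc}_N(\xi,r)\ge2$ for $|\xi|\le r$. For small $r$, the $L^\gamma(\Xi)$ norm of $\operatorname{osc}_N(\cdot,r)$ is therefore at least $r^{1/\gamma}$. Thus the first estimate in (8) fails in every $L^\gamma$ with $\gamma>1$. Moreover, $\sup_r\operatorname{osc}_N(\xi,r)/r\ge2/|\xi|$ near the origin, so the order $1/s$ in Theorem 1.1(ii) cannot be improved.

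For the next two examples let $n=2$ and $a(\vartheta)=(-\sin\vartheta,\cos\vartheta)$. Given a finite measure $\nu$ on $[0,\pi)$, let $U$ have the support function $\xi\mapsto\int|\xi^Ta(\vartheta)|\,d\nu(\vartheta)$. When the polar angle of $\xi$ crosses a short interval $I$, the optimal control changes by $2\int_Ia\,d\nu$, a vector of length at least $\nu(I)$.

**Semialgebraicity cannot be omitted from Theorem 5.1.** Let $\nu$ have a dense set of atoms. Then, for every $N$, the solution is nonunique on a dense family of lines through the origin. Statement (a) of Theorem 5.1 fails on every open set, although Theorems 1.1 and 4.1 apply. So these two theorems cannot be obtained by piecing together neighborhoods of strong regularity.

**The dimension in Theorem 1.1(iii) cannot be lowered in general.** Let $\nu$ be the natural measure on a self-similar Cantor set of dimension $\gamma<\beta$. If the polar angle of $\xi\ne0$ lies in this set, then $\operatorname{osc}_\infty(\xi,r)\ge r^\gamma/c(\xi)$ for small $r$. These points form a set of dimension $1+\gamma$, which can be arbitrarily close to $n-1+\beta$.

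**The Weierstrass condition cannot simply be deleted from Theorem 1.1.** Take the example of [13, Remark 9], also discussed in [14], with $g=0$, $\Phi=0$ and $\varphi=(u^2-1)^2$, on $U=[-2,2]$. Every control with values $\pm1$ is optimal, so $\operatorname{osc}_N(\xi,r)\ge2$ for all $\xi$ and $r$.
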